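\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\bJ}{\mathbf{J}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Universal Coding of Context-Free Tree Sources\\ Without Parsing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct fast universal codes for trees of size $n$ that come from an unknown weighted linear context-free tree grammar. The grammar may be ambiguous and its nonterminals may have several components, but chain rules and empty rules are excluded. If every nonterminal is attached to the rest of the tree by at most $q\ge 2$ edges, then our randomized encoder takes time $n^{q-1+o(1)}$ and the decoder takes time $n^{1+o(1)}$. For each fixed source, the worst-case redundancy (in expectation over the encoder's coins) decreases faster than every power of $1/\log n$. The almost linear case $q=2$ covers stochastic versions of tree straight-line programs and pairs of noisy copies of a tree, and it includes sources without the strong domination property of Hucke and Lohrey. If sparse parities with noise are hard to learn, then redundancy $n^{-\delta}$ for a fixed $\delta>0$ requires a time exponent that is unbounded in $q$.
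\end{abstract}

\section{Introduction}

A code is universal for a class of sources if, without being told the source, it spends essentially $-\log P(t)$ bits on an input $t$ of probability $P(t)$. For strings, Lempel--Ziv codes \cite{ZL77} and the grammar-based codes of Kieffer and Yang \cite{KY00} achieve this quickly for finite-state sources. Zhang, Yang and Kieffer \cite{ZYK14} carried the grammar-based method over to binary trees. Hucke and Lohrey \cite{HL17,GHLS19} then used tree straight-line programs (TSLPs) to obtain a code whose worst-case redundancy is $O(\log\log n/\log n)$ for all leaf-centric sources with the \emph{strong domination property}. Later work added bounds in terms of empirical entropy \cite{HLS21}, as well as further sources and constant-time queries \cite{MNSW21}. The analyses of these codes follow a common plan. The tree is cut into small connected parts, and a hypothesis on the source ensures that little is lost by treating the parts as independent.

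Hucke and Lohrey propose sources derived from stochastic context-free grammars as a next class to study. We consider a considerably larger class, which arises when the formalism behind their compressor is allowed to generate the data. A TSLP is a linear context-free tree grammar with one rule for each nonterminal. If a nonterminal may choose between several weighted rules, then we get a tree source. Its derivations are invisible in the tree, and they can couple regions that are arbitrarily far apart. The same happens when a nonterminal produces several subtrees at once, as in synchronous grammars \cite{Eis03}. Already very simple sources of this kind violate strong domination (Example~\ref{ex-pal}). For strings, it is similarly known that a pushdown compressor can beat the Lempel--Ziv algorithm by a wide margin \cite{MMP}.

If running time is ignored, then a universal code for these sources is standard: describe a grammar $G$ with rounded weights, and encode $t$ according to its probability $P_G(t)$. The obstacle is parsing. Call the largest number of edges by which a nonterminal is attached to the rest of the tree the \emph{width} of $G$. For width $q$, the dynamic program for $P_G(t)$ has a table with up to $\Theta(n^q)$ entries. For $q=2$ it contains the cubic inside algorithm for strings as a special case, and parsing strings is as hard as Boolean matrix multiplication in the sense of \cite{Lee02}. Compressors that store a derivation \cite{Cam88,NHYSK20} have to obtain that derivation first. Among approximation algorithms, Saha \cite{Saha17} achieves additive error $\varepsilon n$ for context-free string problems in nearly quadratic time. Approximation schemes for unit-cost string edit distance were found recently, first in slightly subquadratic time \cite{MR26} and then in almost linear time \cite{OAI26}. For trees at edit distance $k$, the scheme of \cite{HKNS26} takes time $\tilde O(nk)$. None of these results yields a fast code for general tree grammars.

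Our main result (Theorem~\ref{thm-main}) is that compression does not require parsing. For every $q\ge2$ there is one code, with a randomized encoder and a deterministic decoder that never errs, with the following properties.
\begin{itemize}
\item It is universal for all weighted linear context-free tree grammars of width at most $q$, conditioned on the size of the tree. Nonterminals may have several components. Chain rules and empty rules are excluded, but nothing is assumed about ambiguity, irreducibility or criticality.
\item For each fixed source, the worst-case redundancy is $2^{-\Omega((\log n)^{2/3})}$. Here code lengths are averaged over the encoder's coins, and the maximum is taken over all trees.
\item Encoding takes time $n^{q-1+o(1)}$, which is less than the size of the parsing table. Decoding takes time $n^{1+o(1)}$.
\end{itemize}
In particular, width two is handled in almost linear time. An additional factor $n^{\varepsilon}$ in the running time makes the redundancy polynomially small.

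The code describes short intervals of the preorder word, each conditioned on a few earlier intervals. Pointers to approximate repeats are an old idea \cite{AED98}, and so is paying for hidden states only at the boundaries of phrases \cite{KY00}. What we exploit is that the pointers need not be consistent with any derivation. This lets us replace parsing by a recursion that alternates averages and minima over a hierarchy of blocks. Such a recursion was used by Andoni, Krauthgamer and Onak \cite{AKO10} to approximate edit distance, where the relaxation costs a large factor. In coding it costs nothing, since every solution of the relaxed problem is a code word. The structural step (Lemma~\ref{lem-two-trees}) shows that every derivation is compatible with a hierarchy computed from the tree alone. We evaluate the recursion with the multilevel sampling idea of \cite{Gil08}.

Finally, Section~\ref{sec-hard} shows that, if sparse parities with noise are hard to learn, no fixed polynomial running time gives a fixed redundancy $n^{-\delta}$ for all widths. We do not prove that the exponent $q-1$ is optimal for $q\ge3$. The results are asymptotic, and we make no claim about practical efficiency.

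\section{Preliminaries}

This section fixes our conventions for trees and codes (Section~\ref{sec-trees}), defines the sources (Section~\ref{sec-sources}), and explains how derivations are cut into parts (Section~\ref{sec-zones}). Logarithms are to base two. Running times refer to the word RAM.

\subsection{Trees and tree codes}\label{sec-trees}

Fix a finite ranked alphabet $\Sigma$. Its symbols are called \emph{letters}. The size $|t|$ of a tree over $\Sigma$ is its number of nodes. The binary trees of \cite{HL17} correspond to $\Sigma=\{f,a\}$, with $f$ of rank two and $a$ of rank zero. There, leaves are counted instead of nodes, which only affects constant factors. A tree is determined by its \emph{preorder word} $w\in\Sigma^{|t|}$, and we identify its nodes with the positions of $w$.

A \emph{tree code} consists of a randomized encoder $E$ and a deterministic decoder. The decoder reads any possible value of $E(t)$ from left to right, stops at its end, and returns $t$. Thus the possible code words form a prefix-free set. Let $P$ be a probability distribution on the trees of size $n$, for each $n$ under consideration. The \emph{worst-case redundancy} is
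$$
R(E,P,n)=\max_{|t|=n,\;P(t)>0}\ \frac1n\bigl(\Ex|E(t)|+\log P(t)\bigr),
$$
where the expectation refers only to the coins of $E$.

A \emph{depth-first order} of $t$ is the preorder that results after permuting the children of each node in some way. A partition of the nodes \emph{separates} an edge, or a pair of nodes, if the two nodes lie in different classes. The following facts are folklore.

\begin{lemma}\label{lem-order}
Let $t$ be a tree of size $n\ge2$.
\begin{enumerate}
\item[(a)] A partition that separates $e$ edges separates at most $2e$ pairs of consecutive nodes of any depth-first order.
\item[(b)] One can compute in linear time a depth-first order in which, for every $i$, only $O(\log n)$ edges join the first $i$ nodes to the remaining ones.
\end{enumerate}
\end{lemma}

\begin{proof}
The paths between consecutive nodes form part of an Euler tour, so together they use each edge at most twice. The path between two separated nodes contains a separated edge. This gives (a).

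For (b), always visit a child with a largest subtree last. Let $y$ be the $i$-th node, and let $u$ be one of the first $i$ nodes that has a child after $y$. Then either $u=y$, or $y$ lies in the subtree of a child of $u$ that is not visited last. That subtree has at most half the size of the subtree of $u$. So there are at most $1+\log n$ choices for $u$.
\end{proof}

\subsection{Context-free tree sources}\label{sec-sources}

We use a weighted form of the multiple context-free tree grammars of \cite{EMM18}. A \emph{context of rank $r\ge0$} is a term in which the parameters $x_1,\dots,x_r$ occur exactly once each, at leaves and in this order. Every nonterminal $A$ has a \emph{sort} $(r_1,\dots,r_g)$ with $g\ge1$, and it generates $g$-tuples of contexts of these ranks. Its components are written as symbols $A_1,\dots,A_g$ of ranks $r_1,\dots,r_g$. The \emph{width} of $A$ is $g+r_1+\dots+r_g$.

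A \emph{rule} for $A$ has a real weight $\theta>0$, a list of occurrences of nonterminals, and a right-hand side $(u_1,\dots,u_g)$. Here $u_i$ is a context of rank $r_i$ over $\Sigma$ and the component symbols of the occurrences. Each component of each occurrence appears exactly once in the whole right-hand side. We exclude chain rules and empty rules by the following requirement:
\begin{equation}\label{eq-proper}
\text{every rule with fewer than two occurrences contains a letter.}
\end{equation}
A \emph{grammar} $G$ is a finite set of rules together with a start nonterminal $S$ of sort $(0)$. Its width is the largest width of a nonterminal.

A \emph{derivation} is a finite tree labelled with rules. A node has one child for each occurrence in its rule, and that child carries a rule for the corresponding nonterminal. The value of a derivation is obtained bottom-up: if an occurrence $C$ has the value $(s_1,s_2,\dots)$, then each subterm $C_i(v_1,\dots,v_r)$ is replaced by $s_i(v_1,\dots,v_r)$. The weight of a derivation is the product of the weights of its rules. A derivation from $S$ with value $t$ has fewer than $2|t|$ nodes, by \eqref{eq-proper}. Let $W(t)$ be the total weight of these derivations, and put
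$$
Z_n=\sum_{|t|=n}W(t),\qquad P_G(t)=\frac{W(t)}{Z_{|t|}} .
$$
Sizes with $Z_n=0$ are ignored. We call $P_G$ a \emph{context-free tree source}. If the weights are rule probabilities, then $Z_n\le1$, so our upper bounds also hold with the unconditioned probability $W(t)$ in place of $P_G(t)$.

Grammars of width one are the weighted regular tree grammars. They include the derivation trees of stochastic context-free grammars, also when the nonterminal labels are hidden. The next two examples have width two. In them and in Section~\ref{sec-hard}, we abbreviate $f(y,a)$ by $0(y)$ and $f(a,y)$ by $1(y)$.

\begin{example}\label{ex-pal}\normalfont
The nonterminals of the TSLPs in \cite{HL17} have the sorts $(0)$ and $(1)$. Grammars with these sorts are closely related to tree-adjoining grammars \cite{KR11}. Consider
$$
S\to A(a),\qquad A(x)\to b(A(b(x))),\qquad A(x)\to b(b(x))\qquad(b\in\{0,1\}),
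$$
with all weights equal to one. For $u\in\{0,1\}^m$, let $s_u$ be the context that spells $u$ from the root downwards, and let $\bar u$ be the reversal of $u$. The tree $t_u=s_u(s_{\bar u}(a))$ has probability $2^{-m}$.

Strong domination asks, among other things, for a positive function $\lambda$ on trees and contexts of rank one with three properties: $\lambda\ge P_G$ on trees, $\lambda(s(t))\le\lambda(s)\lambda(t)$, and the sum of $\lambda$ over all arguments of a given size grows only polynomially. The map $u\mapsto s_{\bar u}(a)$ is at most two-to-one. So the Cauchy--Schwarz inequality would give
$$
2^{m/2}\le\sum_u\sqrt{\lambda(t_u)}\le\Bigl(\sum_u\lambda(s_u)\Bigr)^{1/2}\Bigl(\sum_u\lambda(s_{\bar u}(a))\Bigr)^{1/2}\le m^{O(1)} .
$$
Hence no source that gives the trees $t_u$ these probabilities has the strong domination property.
\end{example}

\begin{example}\normalfont
Let $A$ have sort $(0,0)$, let $A'$ denote a second occurrence of $A$, and let $C$ generate arbitrary binary trees. Take the rules $S\to f(A_1,A_2)$, $A\to(a,a)$ and
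\begin{align*}
A&\to(f(A_1,A_1'),\,f(A_2,A_2')), & A&\to(f(A_1,A_1'),\,f(A_2',A_2)),\\
A&\to(A_1,\,f(A_2,C)), & A&\to(f(C,A_1),\,A_2).
\end{align*}
This source emits two versions of a tree that differ by swaps of children and by insertions and deletions of subtrees. These changes may occur at a constant rate.
\end{example}

From now on, $q\ge2$ and $G$ has width at most $q$. Up to and including Theorem~\ref{thm-known}, the constants hidden in the $O$-notation may depend on $\Sigma$, $q$ and the rules of $G$, but not on the weights.

\subsection{Zones of a derivation}\label{sec-zones}

Let $D$ be a derivation of $t$. Each node of $t$ is \emph{produced} by a unique node of $D$, namely by the rule application that contributes its letter. For a node $\alpha$ of $D$, let $N(\alpha)$ be the set of nodes produced by $\alpha$ and its descendants. By \eqref{eq-proper}, these sets are non-empty and pairwise different.

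If the nonterminal at $\alpha$ has sort $(r_1,\dots,r_g)$, then $N(\alpha)$ consists of copies of $g$ contexts without their parameters. Each copy is connected or empty. It has at most one edge to a parent, and at most $r_i$ edges to children, outside the copy. Therefore
\begin{equation}\label{eq-width}
\text{$N(\alpha)$ has at most $q$ connected components, and at most $q$ edges leave it.}
\end{equation}

Let $U$ be a set of nodes of $D$. The \emph{zones} of $U$ are the connected components of $D-U$. There are at most $1+O(|U|)$ of them, since the top node of a zone is the root or a child of a node in $U$. We call $U$ \emph{closed} if, for every zone, at most one node of $U$ has its parent in that zone. This node is the \emph{hole} of the zone. Adding all lowest common ancestors to a set at most doubles its size, and the result is closed.

A zone of a closed set with top node $\alpha$ produces $N(\alpha)$ if it has no hole, and $N(\alpha)\setminus N(\beta)$ if its hole is $\beta$. In both cases at most $2q$ edges leave the produced set, so this set has at most $2q$ connected components.

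The following lemma transfers any decomposition of the visible tree to the hidden one.

\begin{lemma}\label{lem-two-trees}
Let $D$ be a derivation of $t$, and consider a partition of the nodes of $t$ that separates $e$ edges. There is a closed set $U$ of $O(e)$ nodes of $D$ such that the nodes produced by any one zone of $U$ lie in at most $q$ classes.
\end{lemma}

\begin{proof}
Start with the nodes of $D$ that produce an endpoint of a separated edge, and add their lowest common ancestors. If $e=0$, then this set is empty and we are done. Otherwise it has $O(e)$ zones. No zone produces an endpoint of a separated edge. Hence every connected set of nodes produced within one zone lies in a single class. By \eqref{eq-width}, the zones without a hole already have the required property.

Consider a zone with a hole, and let $\alpha_0,\dots,\alpha_m$ be the path from its top node to its hole. For each connected component $K$ of $N(\alpha_0)\setminus N(\alpha_m)$, let $j(K)<m$ be the largest index such that $K$ meets $N(\alpha_{j(K)})$. Add all nodes $\alpha_{j(K)}$ to $U$. These are at most $2q$ nodes per zone. They lie on the path, so the set remains closed.

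The new zones without a hole are again covered by \eqref{eq-width}. A new zone with a hole produces $N(\alpha_i)\setminus N(\alpha_j)$ for some $i<j$, where none of $\alpha_i,\dots,\alpha_{j-1}$ was added. If a component $K$ meets this set, then $j(K)\ge i$, and hence $j(K)\ge j$. So $K$ meets both $N(\alpha_j)$ and its complement. Being connected, $K$ contains one of the at most $q$ edges that leave $N(\alpha_j)$. Thus at most $q$ components $K$ meet the set, and each of them lies in one class.
\end{proof}

\section{Tree compression with pointers}\label{sec-code}

In this section we define the code words and bound the information in the parts of a derivation. We fix a tree $t$ of size $n$ with preorder word $w$, and a power of two $B$ with $\log n\le B\le n$. Until Theorem~\ref{thm-main}, the weights of $G$ are binary fractions with at most $B$ bits.

\subsection{Types and their distributions}

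Take a tuple of contexts generated by a nonterminal $A$, write each context in preorder, and cut the words at the parameters. We call the resulting words over $\Sigma$ the \emph{slots}. They may be empty, and their number is the width of $A$. If a context $s$ has the slots $y_0,\dots,y_r$, then the preorder word of $s(v_1,\dots,v_r)$ is obtained by placing those of $v_1,\dots,v_r$ between them. Consequently, each rule builds the slots of $A$ by a fixed concatenation of letters and of the slots of its occurrences, using each slot once. In other words, $G$ acts on slots as a multiple context-free string grammar \cite{SMFK91}.

A \emph{fragment} is a derivation from a nonterminal $A$ that has at least one node and in which at most one occurrence, say of $C$, is left unexpanded. Every zone of a closed set is a fragment. Use distinct markers $\#_1,\#_2,\dots$ as the slots of the unexpanded occurrence. The slots of the fragment are then words over letters and markers, in which each marker occurs once. Replace every letter by a star. The resulting tuple, together with $A$ and (if present) $C$, is the \emph{type} of the fragment. The sequence of replaced letters is its \emph{content}. The maximal runs of stars in the slots are the \emph{segments} of the type. There are at most $2q$ segments.

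Let $c$ be the largest number of letters in a rule, and let $\Gamma$ be the set of types of fragments with at most $cB$ letters. A type is determined by its nonterminals, the arrangement of its markers and the lengths of its runs of stars. Hence $|\Gamma|\le B^{O(1)}$. For $\gamma\in\Gamma$, let $W_\gamma(y)$ be the total weight of the fragments with type $\gamma$ and content $y$. By \eqref{eq-proper} these fragments have $O(B)$ nodes, so the sum is finite. Put
$$
Z_\gamma=\sum_yW_\gamma(y),\qquad p_\gamma(y)=W_\gamma(y)/Z_\gamma .
$$

\begin{lemma}\label{lem-inside}
The set $\Gamma$ can be listed in time $B^{O(1)}$. Given $\gamma\in\Gamma$ and letters for some of its stars, one can compute exactly, in time $B^{O(1)}$, the probability under $p_\gamma$ that the content has these letters at these places.
\end{lemma}

\begin{proof}
This is the inside algorithm with wildcards. Write the given letters into the slots of $\gamma$. An \emph{item} consists of a nonterminal $A'$ and pairwise disjoint intervals of these words, one for each slot of $A'$. Its value is the total weight of the fragments from $A'$ whose slots match the intervals, where a star matches every letter. As the only exception, the item formed by $C$ and its markers gets the value one.

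The value of any other item is a sum over the rules for $A'$ and over the ways of splitting the intervals according to the rule. Each summand is the weight of the rule times a product of values of items. Items of total length zero have value zero. So by \eqref{eq-proper}, only items of smaller total length are needed. There are $B^{O(1)}$ items and splittings, and all numbers have $B^{O(1)}$ bits. Each marker occurs once, so the unexpanded occurrence, if there is one, is used exactly once.

The item formed by the full slots gives the required sum of values $W_\gamma(y)$. With no letters prescribed it gives $Z_\gamma$, which also decides whether a candidate type belongs to $\Gamma$.
\end{proof}

\subsection{Binary coding of factorizations}

A \emph{factorization} of $w$ is a partition of its positions into intervals, called \emph{phrases}, each with a description of one of two kinds.
\begin{itemize}
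\item A \emph{literal} is a single position. It is written as the bit $0$ followed by its letter. This takes $\kappa=1+\lceil\log|\Sigma|\rceil$ bits.
\item A \emph{guided phrase} starts with the bit $1$ and a header of fixed length $O(\log n)$. The header names a type $\gamma\in\Gamma$ and a segment of $\gamma$ that has the length of the phrase. For some of the other segments it contains a \emph{pointer}. This is the first position of an interval of $w$ that has the length of that segment and ends before the phrase begins.

Condition $p_\gamma$ on the event that the segments with pointers contain the words pointed at, and let $\pi$ be the resulting distribution of the named segment. We require that the event has positive probability and that the letters $y$ of the phrase satisfy $\pi(y)>0$. The header is followed by the Shannon--Fano--Elias code word for $y$, which has length $\lceil-\log\pi(y)\rceil+1$ \cite[Section~5.9]{CT06}.
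\end{itemize}
The code word of a factorization lists its phrases from left to right. By Lemma~\ref{lem-inside}, a phrase can be encoded and decoded in time $B^{O(1)}$. A decoder that knows $G$, $B$ and $n$ therefore recovers $t$ in time $nB^{O(1)}$. Note that different phrases are not required to fit together into a derivation.

\subsection{The information in the parts of a derivation}

The next lemma plays the role that domination plays in \cite{HL17}. The parts are now fragments, which need not be connected in $t$.

\begin{lemma}\label{lem-entropy}
If $P_G(t)>0$, then there are a derivation $D$ of $t$ and a closed set $U_*$ of $O(n/B)$ nodes of $D$ with the following property. The zones of $U_*$ have types $\gamma_1,\dots,\gamma_z\in\Gamma$, and their contents $y_1,\dots,y_z$ satisfy
$$
\sum_{i=1}^z-\log p_{\gamma_i}(y_i)\le-\log P_G(t)+O\Bigl(\frac{n\log n}{B}\Bigr).
$$
\end{lemma}

\begin{proof}
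Consider any derivation of $t$. Repeatedly select a lowest node whose remaining subtree has more than $B$ nodes, and remove this subtree. At most $2n/B$ nodes are selected. After adding their lowest common ancestors, we have a closed set of $O(n/B)$ nodes whose zones have at most $B$ nodes each. Contract each zone to one node and label it with its type. The other nodes keep their rules. We call the result the \emph{layout} of the derivation.

A layout has $O(n/B)$ nodes. Its labels come from a set of size $B^{O(1)}$ and determine the numbers of children. So the number $H$ of layouts obtained from derivations of $t$ satisfies $\log H=O((n/B)\log n)$.

A \emph{filling} of a layout $\tau$ chooses a fragment of the prescribed type for each contracted node. Every filling is a derivation of some tree of size $n$. By substituting the types and rules into each other along $\tau$, we see that $\tau$ alone determines which position of the preorder word each star and each letter of a rule occupies. This has two consequences.

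First, different fillings are different derivations. Indeed, $\tau$ prescribes the set $N(\alpha)$ for the top node $\alpha$ of each of its parts, and this set identifies $\alpha$ within a derivation. Let $\theta_\tau$ be the product of the weights of the uncontracted nodes, and let $\gamma_1,\dots,\gamma_z$ be the types in $\tau$. Then
$$
\theta_\tau\prod_iZ_{\gamma_i}\le Z_n .
$$

Second, the fillings that derive $t$ are exactly those with certain contents $y_1,\dots,y_z$, which are read off from $w$. Their total weight is $\theta_\tau\prod_iW_{\gamma_i}(y_i)$.

Every derivation of $t$ is a filling of its own layout. So for some $\tau$ the last quantity is at least $W(t)/H$. For this layout,
$$
\prod_ip_{\gamma_i}(y_i)=\frac{\theta_\tau\prod_iW_{\gamma_i}(y_i)}{\theta_\tau\prod_iZ_{\gamma_i}}\ge\frac{P_G(t)}{H}.
$$
Let $D$ be any filling of $\tau$ that derives $t$, and let $U_*$ consist of the uncontracted nodes.
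\end{proof}

\section{Finding a short code word}\label{sec-search}

The encoder does not know the derivation from Lemma~\ref{lem-entropy}. We define a restricted family of factorizations (Section~\ref{sec-states}), show that it contains a short one (Section~\ref{sec-short}), and find an almost optimal member by sampling (Section~\ref{sec-sampling}).

\subsection{Blocks and states}\label{sec-states}

Number the nodes of $t$ from $1$ to $n$ in the order of Lemma~\ref{lem-order}(b). This numbering is used only for the search. Phrases and pointers still refer to the preorder.

For $\ell\ge0$, cut the positive integers into consecutive intervals of length $B^{\ell+2}$, the \emph{blocks of level $\ell$}. A block also stands for the (possibly empty) set of nodes whose numbers it contains. A block $I$ of level $\ell$ lies in one block $I^+$ of level $\ell+1$. If $\ell\ge1$, then it consists of $B$ blocks of level $\ell-1$, its \emph{children}.

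Let $h\ge0$ be minimal with $B^{h+2}\ge n$, and let $I_0$ be the first block of level $h$. Then $B^{h}\le n/B$. By Lemma~\ref{lem-order}(b), the number $e_\ell$ of edges separated by the blocks of level $\ell$ satisfies
\begin{equation}\label{eq-cut}
e_\ell=O\Bigl(\frac{n\log n}{B^{\ell+2}}\Bigr).
\end{equation}

A \emph{state of level $\ell\le h$} is a pair $(I,\bJ)$, where $I\subseteq I_0$ is a block of level $\ell$ and $\bJ=(J_1,\dots,J_{q-1})$ is a tuple of blocks of level $\ell+1$ within $I_0^+$. Its \emph{range} is $I^+\cup J_1\cup\dots\cup J_{q-1}$. The \emph{root state} is $s_0=(I_0,(I_0^+,\dots,I_0^+))$. For $\ell\ge1$, an \emph{option} of a state is a $(q-1)$-tuple of blocks of level $\ell$ within its range. A state has at most
$$
M=(qB)^{q-1}
$$
options.

For a state $(I,\bJ)$ of level $0$, let $\mathrm{cost}(I,\bJ)$ be the least number of bits needed to partition the nodes of $I$ into phrases whose pointers all lie in the range. Using only literals shows that the cost is at most $\kappa B^2$. There are $B^{O(1)}$ candidate phrases, counting the choices of headers. So the cost and an optimal partition can be found in time $B^{O(1)}$, by a shortest path computation on each maximal preorder interval in $I$.

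We define a value $V\in[0,1]$ for every state by
\begin{equation}\label{eq-value}
V(I,\bJ)=
\begin{cases}
\dfrac{\mathrm{cost}(I,\bJ)}{\kappa B^2}&\text{at level }0,\\[3mm]
\dfrac1B\displaystyle\sum_{I'}\min_{\bJ'}V(I',\bJ')&\text{at higher levels,}
\end{cases}
\end{equation}
where $I'$ runs over the children of $I$ and $\bJ'$ over the options of $(I,\bJ)$. The important feature is that each child chooses its option independently of the others.

\subsection{An upper bound on the value}\label{sec-short}

\begin{lemma}\label{lem-value}
If $P_G(t)>0$, then
$$
\kappa B^{h+2}\,V(s_0)\le-\log P_G(t)+O\Bigl(\frac{n\log^2n}{B}\Bigr).
$$
\end{lemma}

\begin{proof}
Take $D$ and $U_*$ from Lemma~\ref{lem-entropy}, and call the zones of $U_*$ \emph{pieces}. For $1\le\ell\le h$, apply Lemma~\ref{lem-two-trees} to $D$ and the blocks of level $\ell$. This gives a closed set $U_\ell$ of size $O(e_\ell)$.

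We first build a reference factorization. Call a piece \emph{bad} if it contains a node of some $U_\ell$, or if it produces two nodes that are consecutive in preorder and lie in different blocks of level $0$. By Lemma~\ref{lem-order}(a) and \eqref{eq-cut}, there are $O(n\log n/B^2)$ bad pieces. All nodes produced by bad pieces or by $U_*$ become literals. These are $O(n\log n/B)$ nodes.

Each segment of any other piece occupies an interval of $w$, and this interval lies within one block of level $0$. It becomes a guided phrase with the type of the piece, and with pointers to all segments of the same piece that come earlier in $w$. By the chain rule for probabilities, the at most $2q$ phrases of a piece with type $\gamma$ and content $y$ take $-\log p_\gamma(y)+O(\log n)$ bits in total. For a block $I$, let $L(I)$ be the number of bits of the reference phrases in $I$. There are $O(n/B)$ pieces, and all terms in the sum of Lemma~\ref{lem-entropy} are non-negative. Hence
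\begin{equation}\label{eq-reference}
L(I_0)\le-\log P_G(t)+O(n\log n/B).
\end{equation}

Let $\mathrm{ptr}(I)$ be the set of pointers of the reference phrases in $I$. Call a block $I$ of level $\ell<h$ \emph{clean} if $\mathrm{ptr}(I)\setminus I^+$ meets at most $q-1$ blocks of level $\ell+1$. Blocks without nodes are clean. We claim that only $O(e_{\ell+1})$ blocks of level $\ell$ are not clean.

Suppose that $I$ is non-empty and that all its nodes are produced by one zone $Y$ of $U_{\ell+1}$. The piece of a guided phrase in $I$ is connected in $D$, avoids $U_{\ell+1}$ and meets $Y$. So it is contained in $Y$, and $Y$ produces all of $\mathrm{ptr}(I)$. The nodes produced by $Y$ lie in at most $q$ blocks of level $\ell+1$, and $I^+$ is one of them. Hence $I$ is clean.

To count the other blocks, partition the nodes of $t$ into the sets produced by the zones of $U_{\ell+1}$ and the single nodes produced by $U_{\ell+1}$ itself. If $U_{\ell+1}$ is empty, then there is only one class. Otherwise there are $O(e_{\ell+1})$ classes, each left by $O(1)$ edges. By Lemma~\ref{lem-order}(a), this partition separates $O(e_{\ell+1})$ pairs of nodes with consecutive numbers. A non-empty block that is not produced by one zone contains such a pair or one of the single nodes. The claim follows.

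Let $u(I)$ be the sum of the lengths of all blocks that are properly contained in $I$ and are not clean. By the claim and \eqref{eq-cut},
\begin{equation}\label{eq-unclean}
u(I_0)\le\sum_{\ell<h}O(e_{\ell+1})\,B^{\ell+2}=O(n\log^2n/B).
\end{equation}
We now show by induction on $\ell$ that every state $(I,\bJ)$ of level $\ell$ whose range contains $\mathrm{ptr}(I)$ satisfies
\begin{equation}\label{eq-induction}
\kappa B^{\ell+2}\,V(I,\bJ)\le L(I)+\kappa\,u(I).
\end{equation}
At level $0$, the reference phrases are admissible in the definition of the cost. For $\ell\ge1$, let $I'$ be a child of $I$. If $I'$ is clean, then $\mathrm{ptr}(I')\setminus I$ meets at most $q-1$ blocks of level $\ell$. They lie in the range of $(I,\bJ)$, because this range contains $\mathrm{ptr}(I')$ and is a union of blocks of level $\ell+1$. Padded with copies of $I$, they form an option $\bJ'$ for which the induction hypothesis applies to $(I',\bJ')$. If $I'$ is not clean, then we use $V\le1$ and charge $\kappa B^{\ell+1}$ to the term $\kappa\,u(I)$. Summing over the children proves \eqref{eq-induction}.

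The range of $s_0$ contains all nodes. So the lemma follows from \eqref{eq-reference}, \eqref{eq-unclean} and \eqref{eq-induction}.
\end{proof}

\subsection{Estimating the value}\label{sec-sampling}

Evaluating \eqref{eq-value} directly would multiply the work by $BM$ at each level. Sampling replaces the factor $B$ by a polylogarithmic one. Put $r_0=2\log B$ and $\rho=r_0+h+1=O(\log n)$.

\begin{lemma}\label{lem-sampling}
There are a number $Q=O(\log^4n)$ and random estimates $V_r(s)$, defined for all states $s$ of level $\ell$ and all $r\ge0$ with $r+\ell<\rho$, with the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-1/n$, all estimates satisfy $|V_r(s)-V(s)|\le2^{-r}$.
\item[(b)] After a preprocessing phase of length $4^hB^{O(1)}$, an estimate $V_r(s)$ of level $\ell$ can be computed in time $4^r(QM)^\ell B^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
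Let $K=\Theta(\log^3n)$ be an integer, with a sufficiently large constant that depends only on $q$. For each triple $(\ell,r,j)$ with $\ell,r\ge1$, $r+\ell<\rho$ and $1\le j\le r+1$, draw a list of $K4^{r+1-j}$ independent uniform numbers from $\{1,\dots,B\}$. We use them as indices of children, with the same list for all states of level $\ell$. Drawing these lists is the preprocessing phase.

Put $V_0(s)=0$ for every state. At level $0$, put $V_r(s)=V(s)$ for $r\ge1$. Now let $s=(I,\bJ)$ have level $\ell\ge1$, and let $r\ge1$. For a child $I'$ of $I$ and $0\le j\le r+1$, write
$$
X(I')=\min_{\bJ'}V(I',\bJ'),\qquad X_j(I')=\min_{\bJ'}V_j(I',\bJ'),
$$
where $\bJ'$ runs over the options of $s$. Let $m_j$ be the mean of $X_j(I')-X_{j-1}(I')$ over the children in the list for $(\ell,r,j)$. We define
$$
V_r(s)=m_1+\dots+m_{r+1}.
$$

For (a), fix the lists for the levels below $\ell$, and assume that all estimates of level $\ell-1$ are accurate. Then $|X_j-X|\le2^{-j}$, and hence $|X_j-X_{j-1}|\le3\cdot2^{-j}$. Since $X_0=0$, the expectations of the $m_j$ add up to the average of $X_{r+1}$ over all children. This average is within $2^{-r-1}$ of $V(s)$. Hoeffding's inequality gives
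$$
\Pr\Bigl[|m_j-\Ex m_j|>\frac{2^{-r-1}}{\rho}\Bigr]
\le2\exp\Bigl(-\frac{2K4^{r+1-j}\cdot4^{-r-1}}{36\cdot4^{-j}\rho^2}\Bigr)
=2\exp\Bigl(-\frac{K}{18\rho^2}\Bigr).
$$
If none of these $r+1\le\rho$ events occurs, then $V_r(s)$ is accurate. There are $n^{O(q)}$ choices of $s$, $r$ and $j$ in total. So (a) follows from a union bound, applied level by level.

For (b), put $Q=9\rho K$. We show by induction on $\ell$ that the evaluation makes at most $4^r(QM)^\ell$ calls, including the initial one. This is clear if $\ell=0$ or $r=0$. Otherwise, the number of calls is at most
$$
1+\sum_{j=1}^{r+1}K4^{r+1-j}\cdot2M\cdot4^j(QM)^{\ell-1}\le1+8\rho KM\,4^r(QM)^{\ell-1}\le4^r(QM)^\ell .
$$
A call at level $0$ takes time $B^{O(1)}$. The estimates of level $\ell$ are integer multiples of $1/(\kappa B^2(K4^\rho)^\ell)$ with $O(\log^2n)$ bits. So all arithmetic can be done exactly within the stated time.
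\end{proof}

\subsection{Universal source coding}

We first treat the case in which the grammar is known.

\begin{theorem}\label{thm-known}
There is a randomized algorithm with the following properties. It is given a grammar $G$ of width at most $q$, where $q\ge2$, a tree $t$ of size $n$, and a power of two $B$ with $\log n\le B\le n$ such that the weights of $G$ are binary fractions with at most $B$ bits. It computes a factorization in time
$$
n^{q-1}\cdot B^{O(1)}\cdot(\log n)^{O(\log n/\log B)} .
$$
If $P_G(t)>0$, then with probability at least $1-1/n$ the code word has length at most
$$
-\log P_G(t)+O(n\log^2n/B).
$$
\end{theorem}

\begin{proof}
We select one state for each block in $I_0$, from the top down, beginning with $s_0$. Suppose that $(I,\bJ)$ has been selected. For each child $I'$ of $I$, select $(I',\bJ')$, where $\bJ'$ is an option of $(I,\bJ)$ that minimizes $V_{r_0}(I',\bJ')$. For each selected state of level $0$, compute an optimal partition into phrases. Together these phrases form a factorization of $w$, whatever the outcome of the sampling.

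Assume that all estimates are accurate. Then each chosen option has a value within $2\cdot2^{-r_0}=2/B^2$ of the minimum. By \eqref{eq-value}, the average value of the selected states grows by at most $2/B^2$ from one level to the next. The code word therefore has length at most
$$
\kappa B^{h+2}\bigl(V(s_0)+2h/B^2\bigr).
$$
Since $B^h\le n/B$, the second term contributes $O(n\log n/B)$. Lemma~\ref{lem-value} bounds the first.

At level $\ell<h$ we compute at most $B^{h-\ell}M$ estimates, each in time $(QM)^\ell B^{O(1)}$. Because $q\ge2$, we have
$$
B^{h-\ell}(QM)^\ell\le B^{(q-1)h}\,(Qq^{q-1})^h\le n^{q-1}(Qq^{q-1})^h .
$$
With $h\le\log n/\log B$, this gives the stated time. The preprocessing and the final partitions are within the same bound.
\end{proof}

We now remove the knowledge of the grammar and allow arbitrary real weights.

\begin{theorem}\label{thm-main}
Let $q\ge2$. Let $\varphi(n)=\lceil(\log n)^{2/3}\rceil$, or let $\varphi(n)=\lceil\varepsilon\log n\rceil$ for a fixed rational $0<\varepsilon\le1/2$. There is a tree code $E$ with encoding time $O(n^{q-1}2^{3\varphi(n)})$ and decoding time $O(n2^{\varphi(n)})$ such that every grammar $G$ of width at most $q$ satisfies
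$$
R(E,P_G,n)\le2^{-\Omega(\varphi(n))}\qquad\text{as }n\to\infty .
$$
The constant in the last bound depends on $G$. The code and its time bounds do not.
\end{theorem}

\begin{proof}
Write $\varphi=\varphi(n)$. Fix a prefix-free description of grammars with binary fractions as weights, such that for fixed rules the length is linear in the number of bits of the weights.

The encoder goes through all grammars of width at most $q$ that have a description of at most $\varphi$ bits, and through all powers of two $B\le2^\varphi$ that are admissible in Theorem~\ref{thm-known}. For each such pair it runs the algorithm of that theorem for at most $n^{q-1}2^\varphi$ steps. If a code word results, then it is kept as a candidate, provided that it can be decoded in $n2^\varphi$ steps. The factorization into literals is a further candidate.

The encoder outputs a self-delimiting description of $n$ and of the grammar and $B$ (or a flag for the literal candidate), followed by the shortest candidate. The prefix has $O(\log n)$ bits. The time bounds are immediate, and the output never has more than $O(n)$ bits.

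Fix $G$, and let $\theta_{\min}$ be its least weight. Put $b=\lfloor\eta\varphi\rfloor$ and $B=2^b$, for a small constant $\eta>0$ that depends on $G$. Obtain $G'$ by rounding all weights up to multiples of $2^{-b}$. Each weight grows by a factor of at most $1+2^{-b}/\theta_{\min}$, and a derivation of a tree of size $n$ has fewer than $2n$ nodes. Thus $W(t)$ does not decrease, and $\log Z_n$ grows by $O(n/B)$. It follows that
$$
-\log P_{G'}(t)\le-\log P_G(t)+O(n/B).
$$

The description of $G'$ has $O(b)$ bits. The constants in Theorem~\ref{thm-known} depend only on the rules, which are those of $G$. Moreover, $\log n\cdot\log\log n/b=o(\varphi)$. So if $\eta$ is small enough and $n$ is large, then the pair $(G',B)$ is tried, and both time limits are met.

With probability at least $1-1/n$, the output then has at most $-\log P_G(t)+O(n\log^2n/B)$ bits. The remaining case adds $O(1)$ to the expected length. Finally, $\log^2n/B=2^{-\Omega(\varphi)}$.
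\end{proof}

\begin{corollary}
There is a tree code with a randomized encoder, for which encoding and decoding take time $n^{1+o(1)}$, and whose worst-case redundancy is $o((\log n)^{-k})$ for every constant $k$ and every fixed context-free tree source of width at most two.
\end{corollary}

For binary trees, one extra bit lets the encoder choose between this code and the code of \cite{HL17}. The combination is then also universal for all leaf-centric sources with the strong domination property.

\section{Sources of large width}\label{sec-hard}

Larger width allows dependencies between many regions, any few of which look independent. In this section we relate the coding of such sources to a parity problem. We work with binary trees and with nonterminals that have a single component.

Fix $k\ge2$, and let $T\le L$. An instance of $\mathrm{Par}_k(L,T)$ consists of words $\xi^1,\dots,\xi^k\in\{0,1\}^L$ and $y\in\{0,1\}^T$. In the \emph{uniform case}, all bits are independent and uniform. In the \emph{planted case}, the $\xi^i$ are independent and uniform, and
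$$
y_j=\xi^1_{o_1+j}\oplus\dots\oplus\xi^k_{o_k+j}\oplus\nu_j\qquad(1\le j\le T).
$$
Here $o_1,\dots,o_k\in\{0,\dots,L-T\}$ are unknown offsets, and the $\nu_j$ are independent noise bits that equal $1$ with probability $1/4$. The task is to tell the two cases apart with error probability at most $1/3$, for every choice of offsets. Without the noise, $y$ resembles the key stream of Maurer's randomized cipher \cite{Mau92}.

Let $G_k$ be the grammar with the following rules, where $b,b_0,\dots,b_k\in\{0,1\}$:
\begin{align*}
S&\to A(C(a),\dots,C(a)),\\
A(x_1,\dots,x_k)&\to b_0(A(b_1(x_1),\dots,b_k(x_k))),\\
A(x_1,\dots,x_k)&\to f(C(x_1),f(C(x_2),\dots,f(C(x_{k-1}),C(x_k))\dots)),\\
C(x)&\to b(C(x)),\qquad C(x)\to b(x).
\end{align*}
The first and the third rule have weight $1$, and the rules for $C$ have weight $1/2$. The second rule has weight $\frac34\,2^{-k}$ if $b_0\oplus\dots\oplus b_k=0$, and weight $\frac14\,2^{-k}$ otherwise. The width of $G_k$ is $k+1$.

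\begin{theorem}\label{thm-parity}
Let $E$ be a tree code, and consider a sequence of parameters $(L,T)$ with $T\to\infty$ and $\log L=o(T)$. An instance of $\mathrm{Par}_k(L,T)$ can be turned in linear time into a tree of size $n=\Theta(L)$ with the following property. If $R(E,P_{G_k},n)\le o(T/L)$, then for all large parameters, $O(L/T)$ runs of the encoder on this tree solve the instance.
\end{theorem}

\begin{proof}
The tree $t$ starts with a path that spells $y$ from the root downwards. Below it, $k$ branches are joined as in the third rule. The $i$-th branch spells $0\xi^i0$ from its leaf $a$ upwards. Different instances give different trees. We answer ``planted'' if one of the runs returns a code word with at most $kL+0.9T$ bits.

At most $2^{kL+0.9T+1}$ trees have such a code word, and there are $2^{kL+T}$ instances. So in the uniform case we err with probability $o(1)$.

Now consider the planted case. Fix the number of applications of the second rule and the lengths of the $2k$ paths generated by $C$. The derivations with these parameters have total weight one. Hence $Z_n\le n^{2k+1}$.

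The tree $t$ has a derivation in which the $j$-th application of the second rule produces $y_j$ and the bits $\xi^i_{o_i+j}$. The other $k(L-T+2)$ bits are produced by $C$. With probability $1-o(1)$, at most $0.26T$ noise bits equal $1$, and then
\begin{align*}
-\log P_{G_k}(t)&\le k(L+2)+0.74T\log\tfrac43+0.26T\log4+(2k+1)\log n\\
&\le kL+0.83T+o(T).
\end{align*}
By the assumption on the redundancy, $\Ex|E(t)|\le kL+0.85T$ for large parameters. By Markov's inequality, a single run returns at most $kL+0.9T$ bits with probability $\Omega(T/L)$. So $O(L/T)$ independent runs find such a code word with probability at least $0.9$.
\end{proof}

Let $L=NT$, and restrict the offsets to multiples of $T$. Each $\xi^i$ then consists of $N$ columns of length $T$, and the instance is a list of $T$ independent examples for \emph{learning sparse parities with noise}. The label of an example is the noisy parity of $k$ unknown coordinates, one from each of $k$ groups of $N$ coordinates. (The version without groups reduces to this one by splitting the coordinates at random.) The best known algorithms have an exponent that is linear in $k$; see \cite{Val15}. We use the hypothesis that for every constant $d$ there is a $k\ge2$ for which no randomized algorithm distinguishes such examples from uniform ones in time $O(N^d)$.

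\begin{corollary}
Under this hypothesis, for all constants $\delta>0$ and $d\ge1$ there is a $k$ such that no tree code with encoding time $O(n^d)$ has worst-case redundancy $O(n^{-\delta})$ for the source $P_{G_k}$.
\end{corollary}

\begin{proof}
Put $T=N^{\lceil2/\delta\rceil}$ and $L=NT$. Then $n^{-\delta}=O(N^{-2})=o(T/L)$. By Theorem~\ref{thm-parity}, such a code would distinguish the examples in time $O(N(NT)^d)$. The exponent of $N$ in this bound does not depend on $k$.
\end{proof}

\section{Future research}

The main open question is the true exponent for width $q\ge3$ when the redundancy only has to tend to zero. By Theorem~\ref{thm-parity}, a universal code for width $k+1$ solves $\mathrm{Par}_k(2T,T)$ with a constant number of runs. We know no algorithm for this problem whose exponent is independent of $k$, but we have not derived its hardness from an established assumption.

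For width two, it remains open whether the encoder can be made deterministic, and whether time $n(\log n)^{O(1)}$ is possible. It would also be valuable to replace the enumeration of grammars in Theorem~\ref{thm-main} by statistics collected from the tree, as is done in the grammar-based codes.

\end{document}
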